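# Optimal Learning Needs More Than the Empirical Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning rules consult the training sample only through its version space, or only through the empirical risks of the concepts in the class. Haghifam, Dziugaite, Moran and Roy bounded the conditional mutual information (CMI) of empirical risk minimizers of the first kind. We ask whether either summary suffices for the optimal realizable rate $d/n$, when the learner may process it arbitrarily and output any classifier. Neither does.

For the version space we determine the worst-case rate. It is $\Theta(d\log(n/d)/n)$, the rate of the worst empirical risk minimizer, and random subsampling does not improve it. We also show that the CMI bound $O(d\log(\mathfrak s/d))$, for classes of star number $\mathfrak s$, is optimal among all consistent learners that see only the version space.

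Our main result concerns learners that are given the exact empirical risk of every concept. We construct a class of VC dimension at most four on which every such learner has worst-case expected risk $\Omega((\log\log\log n)/n)$. In particular, no consistent learner of this kind has bounded CMI, or even bounded evaluated CMI, on this class.

## 1 Introduction

In realizable binary classification, a class $\mathcal H$ of VC dimension $d$ can be learned from a sample $S_n$ of size $n$ with expected risk $O(d/n)$, and this is optimal [2]. This paper is about what a learner must know about its sample to reach that rate.

The classical summary of a sample is its *version space* $V[S_n]$, the set of concepts consistent with it [3]. Haghifam, Dziugaite, Moran and Roy [1] measured the information in this summary using the CMI framework of Steinke and Zakynthinou [4].

**Theorem 1.1** ([1, Thms. 4.6 and 4.9]). *Let $\mathcal H$ have VC dimension $d$ and star number $\mathfrak s\le n$. Under every realizable distribution, releasing $V[S_n]$ has CMI at most $2\mathfrak s\log 2$. Releasing its least element in a fixed well-ordering has CMI $O(d\log(\mathfrak s/d))$.*

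They deduce a bound for every empirical risk minimizer (ERM) $\mathcal A_n$ that obeys the Markov chain
$$S_n\;-\;V[S_n]\;-\;\mathcal A_n(S_n).$$
In their work this chain limits what the learner reveals. We ask what it costs in accuracy. *Does every VC class have an optimal learner that sees only the version space? If not, does it suffice to see the empirical risks of all the concepts?*

There are reasons to expect a positive answer. When the distribution of the inputs is known, the version space is a sufficient statistic for the target, so any learner can be simulated from it. When the distribution is unknown, the version spaces of the three thirds of the sample suffice, because a majority vote of three independent ERMs is optimal [5, 6].

Earlier lower bounds leave the question open. The logarithmic lower bounds for particular ERMs [2, 7] and for all proper learners [8] restrict the learner's *output*. On their basic example, singletons, it is optimal to output the intersection of the version space. The closest result that restricts the learner's *input* is due to Hou [10]. It shows that local regularizers [9], one particular family of version-space rules, fail on a learnable multiclass problem. Limits of likelihood-based inference are also known in other settings, including missing data [11] and misspecified models [12]. To our knowledge, no published lower bound in realizable binary classification separates all functions of the version space, or of the empirical risks, from general learners.

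### 1.1 Contributions

All our lower bounds allow improper, randomized and computationally unbounded learners.

1. We give a simple class on which every consistent version-space learner has CMI $\Omega(d\log(\mathfrak s/d))$, matching Theorem 1.1. An unrestricted learner has CMI $O(d)$ on the same class (Theorem 3.1).

2. We show that the worst-case rate of version-space learners is $\Theta(d\log(n/d)/n)$, even if they may first pass to a random subsample of random size (Theorem 4.1). This covers posterior sampling and posterior majority votes under any prior on the class, local regularizers, and the Standard Optimal Algorithm.

3. We show that learners that see all the empirical risks have worst-case rate $\Omega(d\log\log\log(n/d)/n)$ (Theorem 5.1). This also covers penalized ERM and exponential weights over the class, with any penalty, prior or temperature, including ones chosen from the empirical risks.

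Hanneke and Wang [13] recently obtained evaluated CMI $O(d)$ for every VC class by a majority vote. Our results show that no consistent function of the empirical risks can achieve this.

## 2 Preliminaries

A class $\mathcal H$ is a set of functions $\mathcal X\to\{0,1\}$. We write $R_{\mathcal D}(f)$ for the probability that $f$ errs on an example from $\mathcal D$, and $\hat R_s(f)$ for its error rate on a sample $s$. The distribution $\mathcal D$ is *realizable* if $R_{\mathcal D}(h)=0$ for some $h\in\mathcal H$. The *star number* is the largest size of a realizable sample that stays realizable when any one label is flipped. Logarithms are natural, $\mathrm{Po}(\lambda)$ is the Poisson law, and $d_{\rm TV}$ is total variation distance.

The class $\mathcal H^{\oplus d}$ has domain $([d]\times\mathcal X)\cup\{\star\}$. Its concepts are the tuples $(h_1,\dots,h_d)\in\mathcal H^d$, with value $h_k(x)$ at $(k,x)$ and value $0$ at $\star$. This operation multiplies the VC dimension and the star number by $d$.

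**Definition 2.1.** For a sample $s$ and $h\in\mathcal H$, let $F_s(h)$ be the number of examples in $s$ on which $h$ errs, and let $V[s]=F_s^{-1}(0)$. A learner $\mathcal A_n$ is a *version-space learner* if the law of $\mathcal A_n(s)$ depends only on $V[s]$. It is *risk-based* if this law depends only on the function $F_s$.

Both kinds of learner know $\mathcal H$ and $n$. Every version-space learner is risk-based.

### 2.1 Conditional mutual information

Let $Z$ be a $2\times n$ array of independent examples, and let a uniform $U\in\{0,1\}^n$ select one entry per column to form $S_n$. The CMI of $\mathcal A_n$ is $I(\mathcal A_n(S_n);U\mid Z)$. The *evaluated* CMI replaces the output by its losses on $Z$, so $\mathrm{eCMI}\le \mathrm{CMI}$. We use two inequalities from [4], as stated in [1, §2]:
$$\mathbb E R_{\mathcal D}(\mathcal A_n(S_n))\le 2\,\mathbb E\hat R_{S_n}(\mathcal A_n(S_n))+3\,\mathrm{CMI}/n, \tag{1}$$
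and, when $\mathcal A_n$ is *consistent* (makes no training error),
$$\mathbb E R_{\mathcal D}(\mathcal A_n(S_n))\le 1.5\,\mathrm{eCMI}/n. \tag{2}$$

### 2.2 Reduction to Poisson samples

A *design* $\theta$ consists of a target $h_\theta\in\mathcal H$ and a finitely supported intensity $\nu_\theta:\mathcal X\to[0,\infty)$. Its sample at time $\tau$ contains $\mathrm{Po}(\tau\nu_\theta(x))$ copies of $(x,h_\theta(x))$, independently over $x$.

**Definition 2.2.** Let $\theta$ be a random design with finitely many values. Let $W$ be one of the summaries $V,F$ of its sample at time $\tau$. The *ambiguity* of $W$ is
$$a_W(\theta,\tau)=\inf_g\ \mathbb E\sum_x\nu_\theta(x)\,\mathbf 1[g(W)(x)\ne h_\theta(x)],$$
where $g$ ranges over maps from summaries to classifiers. Randomizing $g$ does not lower the infimum.

**Lemma 2.3.** *Suppose that $\sum_x\nu_\theta(x)\le M$ always, and let $n\ge dM$ be real. There is a random distribution $\mathcal D$, realizable by $\mathcal H^{\oplus d}$, such that for every integer $t\le n$ and every learner $\mathcal A_t$ that sees only $W$,*
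$$\mathbb E R_{\mathcal D}(\mathcal A_t(S_t))\ge\frac dn\Big(a_W(\theta,t/n)-\frac{dM^2}{n}\Big).$$

*Proof.* Take independent copies $\theta_1,\dots,\theta_d$ of $\theta$. Give $(k,x)$ mass $\nu_{\theta_k}(x)/n$ and label $h_{\theta_k}(x)$, and put the remaining mass on $\star$. The mass $\mu$ outside $\star$ is at most $dM/n$.

By [15], $d_{\rm TV}(\mathrm{Bin}(t,\mu),\mathrm{Po}(t\mu))\le\mu$. Hence the counts outside $\star$ can be coupled with independent samples from the $d$ designs at time $t/n$, with failure probability at most $dM/n$. This changes the expected risk outside $\star$ by at most $(dM/n)^2$.

The learner's summary is a function of the $d$ separate summaries. In the Poisson model, the copies other than $k$ are independent of copy $k$ and only supply randomness. So each copy contributes at least $a_W(\theta,t/n)/n$ to the expected risk. ∎

## 3 Optimal CMI Bound for Version-Space Learners

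Let $\mathcal G_m$ be the class on $[m]^2$ that consists of the rows $r_i(a,b)=\mathbf 1[a=i]$ and the complemented columns $c_j(a,b)=\mathbf 1[b\neq j]$.

**Theorem 3.1.** *Let $m\ge4$ and $n\ge dm^4$. The class $\mathcal G_m^{\oplus d}$ has VC dimension $3d$ and star number at most $2md$.*

*(a) For every version-space learner there is a realizable distribution under which its expected risk is at least $d\log m/(11n)$. If the learner is consistent, its eCMI under that distribution is at least $d\log m/17$.*

*(b) Some consistent learner has CMI at most $6d\log 2$ under every realizable distribution.*

The lower bound uses the coupon-collector event of [7, 8], arranged so that two different distributions produce the same version space.

*Proof.* Three diagonal points are shattered by $\mathcal G_m$. On four points, the rows give at most five patterns, and so do the complemented columns. Thus the VC dimension is three. The star number is at most the number of concepts.

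(a) Choose one of the $2m$ concepts uniformly as the target. Put intensity $\log m$ on each point of row $i$ if the target is $r_i$, and on each point of column $j$ if it is $c_j$.

Fix $x=(i,j)$. Under either $r_i$ or $c_j$, the sample at time $1$ misses $x$ and no other point of the support with probability $m^{-1}(1-1/m)^{m-1}\ge 1/(em)$. In both cases the version space is then $\{r_i,c_j\}$. These two concepts disagree at $x$, so any prediction is wrong for one of them. Summing over $x$,
$$a_V(\theta,1)\ge m^2\cdot\frac1{2m}\cdot\frac{\log m}{em}=\frac{\log m}{2e}.$$
Apply Lemma 2.3 with $M=m\log m$. The risk bound follows from $1/(2e)-(\log m)/m^2\ge 1/11$, and the eCMI bound follows from (2).

(b) Order the domain. In each copy, keep the first positive example $a$ and the first negative example $b$, when they exist. If both exist, also keep the first example on which the row through $a$ errs, if there is one.

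In a copy with no positive example, output $0$. In a copy with only positive examples, output $1$. Otherwise output the row through $a$ if it fits the kept examples, and the complemented column through $b$ if it does not. In the last case no row is consistent, so this column is the target. Output $0$ at $\star$.

The result is consistent, ignores the order of the sample, and is unchanged by deleting examples that were not kept. It is therefore a stable compression scheme of size at most $3d$. Such a scheme of size $k$ has CMI at most $2k\log 2$ [1, Thm. 3.4]. ∎

## 4 Version Spaces of Random Subsamples

The distributions in Theorem 3.1 are confusing only at sample sizes where about one point is missing. A learner might hope to escape by discarding a random number of examples. The next theorem rules this out.

**Theorem 4.1.** *There are a countable class $\mathcal T$ of VC dimension at most four and constants $c,C>0$ with the following property. For all $d\geq 1$ and $n\ge Cd$ there is a random distribution $\mathcal D$, realizable by $\mathcal T^{\oplus d}$, such that for every $t\le n$ and every version-space learner $\mathcal A_t$,*
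$$\mathbb E R_{\mathcal D}(\mathcal A_t(S_t))\ge c\,\frac{d\log(n/d)}{n}.$$

The law of $\mathcal D$ does not depend on $t$. The bound therefore holds for the version space of any subsample whose indices are chosen independently of the data, including a bootstrap sample. It is tight, since every ERM has expected risk $O(d\log(n/d)/n)$ [14].

### 4.1 A Class of Trees

Fix an integer $m\ge4$, put $\rho=m^4$, and let $p$ be either $1$ or a prime larger than $m$.

For $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ with at most $4k^g$ vertices [16]. Its bipartite double cover has no smaller girth and splits into $k$ perfect matchings. Taking $k=mp$ and grouping the matchings, we obtain a graph $G$ with the following properties:

- It has girth at least $10\rho$ and $N\le 8(mp)^{10\rho}$ vertices.
- Its edges are colored by $[m]$, and each vertex meets exactly $p$ edges of each color.

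Every ball of radius $2\rho+2$ in $G$ is a tree whose distances agree with those of $G$.

For $0\le r\le\rho+1$, an *$r$-tree with center $v$* is a connected set $T\ni v$ of vertices within distance $r$ of $v$, in which every vertex at distance less than $r$ has exactly one edge of each color. We root $T$ at $v$ and use this notation:

- $T_u$ is the set of descendants of $u$, including $u$.
- $T[u,k]$ is the set of vertices of $T$ within distance $k$ of $u$.
- $T^-=T[v,r-1]$ and $T^i=T[v_i,r-1]$, where $v_i$ is the child of $v$ along color $i$.

The sets $T\setminus T_{v_i}$ are the *half-trees* of $T$. When $p=1$, the $r$-trees are the balls of radius $r$. When $p$ is large, we need a subfamily that is rigid, but in which every tree still has many extensions.

**Lemma 4.2.** *There are families $\mathcal F_r$ of $r$-trees, for $0\le r\le\rho+1$, such that every vertex is the center of a member of each family, and:*

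*(a) If $T\in\mathcal F_r$ has center $v$, $u\in T$ and $\operatorname{dist}(v,u)+k\le r$, then $T[u,k]\in\mathcal F_k$.*

*(b) A path of length $2r$ lies in at most one member of $\mathcal F_r$.*

*(c) For each $A\in\mathcal F_\rho$ and each color $i$, exactly $p^2$ trees $T\in\mathcal F_{\rho+1}$ satisfy $T^i=A$. A vertex outside $A$ lies in at most $p$ of them.*

The *block* $(m,p)$ has as inputs all members of these families and all their half-trees. It has one concept for each vertex $u$, namely $x\mapsto\mathbf 1[u\in x]$. We identify this concept with $u$. By (a), if $T$ is in one of the families and $u\in T$ is not its center, then $T_u$ is a singleton or a half-tree, and hence an input.

The class $\mathcal T$ is the disjoint union of all the blocks. Each concept is zero on the inputs of the other blocks.

**Lemma 4.3.** *The VC dimension of $\mathcal T$ is at most four.*

Both lemmas are proved in Appendix A.

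*Proof sketch of Theorem 4.1.* Take $p=1$. We arrange for the version space to be a random subtree containing the target, which loses branches as examples arrive. The density of branches at the target is log-uniform, so the passage of time only shifts its range. The branches are generated so that the two sides of the surviving edge of least color look alike. The learner then cannot tell which endpoint of this edge is the target. Appendix B gives the details. ∎

## 5 Insufficiency of the Empirical Risks

The function $F_s$ reveals far more than its zero set. In the designs of Section 3, for example, it typically shows whether the sample lies in a row or in a column. Our main result is that it is still not enough.

**Theorem 5.1.** *There are constants $c,C>0$ such that, for all $d\geq 1$ and $n\ge Cd$, every risk-based learner $\mathcal A_n$ for $\mathcal T^{\oplus d}$ satisfies*
$$\mathbb E R_{\mathcal D}(\mathcal A_n(S_n))\ge c\,\frac{d\,\log\log\log(n/d)}{n}$$
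*for some realizable distribution $\mathcal D$.*

*Proof sketch.* We compare a design on a $\rho$-tree $A$ centered at $v$ with a design on a $(\rho+1)$-tree $T\supset A$ centered at a neighbor $w$. They give opposite labels to a shared input, which represents the edge $vw$.

In both designs, the error count of a concept inside the tree is a sum of independent counts along its path to the center, plus independent noise. If the shared input is unobserved, the counts on $A$ have the same law whichever endpoint is the center. Concepts outside the tree have a common offset plus independent noise.

What could distinguish the designs is the counts on $T\setminus A$. The trees are deep enough that these counts exceed the offset, so noise alone could have produced them. By Lemma 4.2(c), there are so many possible positions for $T\setminus A$ that noise does produce such patterns in many of them, and the true position cannot be detected. Appendix C gives the details. ∎

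Combining Theorem 5.1 with (1) and (2) gives the following.

**Corollary 5.2.** *Every consistent risk-based learner for $\mathcal T$ has worst-case eCMI $\Omega(\log\log\log n)$. No risk-based learner for $\mathcal T$ has both bounded CMI and expected training error $O(1/n)$, uniformly over realizable distributions.*

**Remark 5.3.** Let $F_1,F_2,F_3$ be the error counts on the three thirds of the sample. By [5, 6], the triple $(F_1,F_2,F_3)$ suffices for optimal learning. Theorem 5.1 says that the sum $F_1+F_2+F_3$ does not.

## 6 Gaps and Open Questions

We have not determined the worst-case rate of risk-based learners. For constant VC dimension it lies between $(\log\log\log n)/n$ and $(\log n)/n$. Also, unlike Theorem 4.1, Theorem 5.1 does not cover subsamples of random size.

Our lower bounds are for particular classes. Classes of finite star number and intersection-closed classes do have version-space learners with expected risk $O(1/n)$. It would be interesting to characterize the classes with this property.

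Finally, both summaries are taken relative to the class being learned. One may ask how much the class must be enlarged before the empirical risks of the enlarged class suffice.

## A Proofs of Lemmas 4.2 and 4.3

### A.1 Proof of Lemma 4.2

Call two $r$-trees $T,T'$ *$i$-neighbors* if their centers are joined by an edge of color $i$ and, when $r\ge1$,
$$T^i=(T')^-\quad\text{and}\quad (T')^i=T^-.$$
This relation is symmetric. We build the families so that each member of $\mathcal F_r$ has exactly $p$ $i$-neighbors in $\mathcal F_r$, for every $i$. This holds for the family $\mathcal F_0$ of all singletons.

Given $B\in\mathcal F_{r-1}$, list its $i$-neighbors as $B_{i,z}$, $z\in\mathbb Z/p\mathbb Z$. For $\alpha,\beta\in\mathbb Z/p\mathbb Z$, put
$$T=B\cup\bigcup_{i\in[m]}B_{i,\alpha+\beta i}.$$
For $r=1$ this adds one neighbor of each color. For $r\ge2$, the $i$th term adds one child of each missing color to every leaf in branch $i$ of $B$, and adds nothing else. So $T$ is an $r$-tree with $T^-=B$ and $T^i=B_{i,\alpha+\beta i}$. Let $\mathcal F_r$ consist of all these trees.

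One value of $i\mapsto\alpha+\beta i$ leaves $p$ choices of $(\alpha,\beta)$, and two values determine the pair. Hence:

1. For $i$-neighbors $B,B'\in\mathcal F_{r-1}$, exactly $p$ trees $T\in\mathcal F_r$ have $(T^-,T^i)=(B,B')$.
2. For $i\ne j$, a tree $T\in\mathcal F_r$ is determined by $(T^-,T^i,T^j)$.

Applying fact 1 to the pair $(T^i,T^-)$ shows that $T$ has exactly $p$ $i$-neighbors. The construction can therefore continue.

(a) Apply the maps $T\mapsto T^i$ along the path from $v$ to $u$. Then apply $T\mapsto T^-$ until the radius is $k$.

(b) We use induction on $r$, the case $r=0$ being clear. A path of length $2r$ in $T\in\mathcal F_r$ has its midpoint at the center, where it uses two different colors $i,j$. Its three subpaths of length $2r-2$ lie in $T^i$, $T^-$ and $T^j$. They determine these trees by induction, and fact 2 then determines $T$.

(c) There are $p$ choices for $T^-$, the $i$-neighbors of $A$, and each gives $p$ choices of $T$. Let $v$ be the center of $A$ and $w$ its child of color $i$. All these trees $T$ have center $w$. Fix $b\in A$ at distance $\rho$ from $w$, on the side of $v$.

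Suppose that $u\in T\setminus A$. The path from $w$ to $u$ avoids $v$ and has length at least $\rho$. Let $u'$ be its vertex at distance $\rho$ from $w$. The path from $b$ to $u'$ has length $2\rho$ and lies in $T^-$. By (b), the vertex $u$ therefore determines $T^-$, which leaves at most $p$ choices of $T$. ∎

### A.2 Proof of Lemma 4.3

**Claim.** *Let $T,T'$ belong to the families of one block. Suppose that $a,b\in T\cap T'$ and $z\in T$, and that $\operatorname{dist}(a,z)$ and $\operatorname{dist}(b,z)$ are at most $\operatorname{dist}(a,b)$. Then $z\in T'$.*

The path from $a$ to $b$ lies in both trees. Let its length be $2k$ or $2k+1$. In the first case let $u$ be its midpoint. In the second let $u$ be the endpoint of its middle edge that is closer to $z$. The hypothesis on $z$ gives $\operatorname{dist}(u,z)\le k$.

The vertex $u$ is the midpoint of a subpath of length $2k$. One end of this subpath is farther than $u$ from the center of $T$ by exactly $k$. So $T[u,k]\in\mathcal F_k$ by Lemma 4.2(a), and likewise $T'[u,k]\in\mathcal F_k$. Both contain the subpath, so they are equal by Lemma 4.2(b). The first contains $z$, which proves the claim.

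Now suppose that five inputs $x_1,\dots,x_5$ are shattered. Some concept labels them all $1$, so they lie in one block and share a vertex $o$. Let $T_k$ be a member of the families such that $x_k$ is $T_k$ or one of its half-trees. All the $T_k$ lie in the ball of radius $2\rho+2$ about $o$, which is a tree.

Take a minimal nonempty $J\subseteq[5]$ with $\bigcap_{k\in J}T_k=\bigcap_{k\le5}T_k$. Suppose that $|J|\ge4$, say $[4]\subseteq J$. By minimality, for each $k\in J$ there is a vertex $a_k\notin T_k$ that lies in every other tree indexed by $J$. Relabel so that $\operatorname{dist}(a_1,a_2)$ is the largest distance among $a_1,a_2,a_3$. The claim with $T=T_4$ and $T'=T_3$ gives $a_3\in T_3$, a contradiction.

So we may assume that $J\subseteq[3]$. Every vertex of $x_1\cap x_2\cap x_3$ then lies in $T_4\cap T_5$. On such vertices, membership in each of $x_4$ and $x_5$ is either constant or determined by the side of one edge. Two edges cut a tree into at most three parts. One of the four patterns $(1,1,1,\cdot,\cdot)$ is therefore missing, a contradiction. ∎

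## B Proof of Theorem 4.1

We work in the block $(m,1)$ with $m$ large. Write $u\cdot i$ for the neighbor of $u$ along color $i$. For each edge $e$, fix an input $x_e$ as follows: choose an endpoint, and remove the branch through $e$ from the ball of radius $\rho$ about that endpoint. The two endpoints of $e$ disagree at $x_e$.

### B.1 The design

Define random sets $K_{u,i}$ by downward induction on $i\in[m]$. Draw $q$ with density $i(1-q)^{i-1}$ on $[0,1]$. Keep each color $j>i$ independently with probability $q$, and put
$$K_{u,i}=\{u\}\cup\bigcup_{j\text{ kept}}K_{u\cdot j,\,j},$$
with fresh randomness in every term. Let $\kappa_{u,i}(\cdot\mid q)$ be the law of $K_{u,i}$ given $q$.

We have $\mathbb Eq=1/(i+1)$. So the sums $\Sigma_i=\sum_{j\ge i}\mathbb E|K_{u,j}|$ satisfy
$$(i+1)\Sigma_i=(i+1)+(i+2)\Sigma_{i+1},\qquad \Sigma_{m+1}=0.$$
It follows that $\Sigma_1=m(m+3)/4$.

Choose the target $v$ uniformly among the $N$ vertices. Draw $q_0$ with density $2/(q_0\log m)$ on $[m^{-1/2},1]$, and put each color in a set $I$ independently with probability $q_0$. Let
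$$K=\{v\}\cup\bigcup_{i\in I}K_{v\cdot i,\,i}.$$
Then $\mathbb E|K|\le 1+\Sigma_1\le m^2$. Colors increase along paths from $v$ in $K$, so $K$ has depth at most $m$. Let $T$ be the ball of radius $\rho$ about $v$. The intensities are as follows.

- For each $i\in I$, the input of the edge $\{v,v\cdot i\}$ has intensity $\lambda=\frac12\log m$. Among the concepts in $K$, exactly those in $K_{v\cdot i,i}$ err on it.
- If $|K|\le m^3$, the *fence* inputs have intensity $10\log m$ each. They are $T$ and the sets $T_u$ for $u\notin K$ adjacent to $K$. A concept of $\mathcal T$ is correct on all of them if and only if it lies in $K$.

There are at most $m^4+1$ fence inputs, so the total intensity is at most $m^5$.

### B.2 Ambiguity at times $\tau\in[1/2,1]$

Let $I'\subseteq I$ be the set of colors whose edge inputs are unobserved, and put
$$\widetilde V=\{v\}\cup\bigcup_{i\in I'}K_{v\cdot i,\,i}.$$
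Then $V=\widetilde V$ unless $|K|>m^3$ or a fence input is unobserved. These events have total probability at most $1/m+(m^4+1)m^{-5}\le3/m$.

Given $q=q_0e^{-\tau\lambda}$, each color lies in $I'$ independently with probability $q$. The variable $q$ has density $2/(q\log m)$ on
$$[q_-,q_+]=[m^{-(1+\tau)/2},\,m^{-\tau/2}].$$
Define the subprobability measures
$$\bar\kappa_{u,i}(A)=\int_{q_-}^{q_+}i(1-q)^{i-1}\kappa_{u,i}(A\mid q)\,dq.$$
Their total mass is $\mu_i=(1-q_-)^i-(1-q_+)^i$.

When $I'\neq\emptyset$, call the edge at the target of color $\min I'$ the *special edge*. Fix an edge $e=\{u,w\}$ of color $i$, and sets $A\ni u$ and $B\ni w$. Consider the event that the target is $u$, the special edge is $e$, and the two sides of $e$ in $\widetilde V$ are $A$ and $B$. Its probability is
$$\frac1N\left(\int_{q_-}^{q_+}\frac{2}{q\log m}\,q(1-q)^{i-1}\kappa_{u,i}(A\mid q)\,dq\right)\Pr(K_{w,i}=B)
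\ \ge\ \frac{2\,\bar\kappa_{u,i}(A)\,\bar\kappa_{w,i}(B)}{N\,i\log m}.$$
The right side is symmetric, so the same bound holds with target $w$. For any rule $g$, the prediction $g(A\cup B)(x_e)$ is wrong for one of these two targets.

There are $N/2$ edges of each color. Summing over $e,A,B$ shows that $g(\widetilde V)$ errs on the input of the special edge with probability at least
$$\frac1{\log m}\sum_{i=1}^m\frac{\mu_i^2}{i}.$$
For $2/q_+\le i\le1/(2q_-)$ we have $i\le m$ and $\mu_i\ge\frac12-e^{-2}>\frac13$. The sum of $1/i$ over this range is at least $\frac12\log m-\log 8$. Hence, for large $m$ and all $\tau\in[1/2,1]$,
$$a_V(\theta,\tau)\ge\lambda\Big(\frac1{18}-\frac{\log8}{9\log m}-\frac3m\Big)\ge\frac{\log m}{40}.$$

### B.3 All sample sizes

Apply Lemma 2.3 with size parameter $n'$, $m=\lfloor(n'/d)^{1/10}\rfloor$ and $M=m^5$. This gives constants $c_0>0$ and $C_0\ge e$ with the following property. For every real $n'\ge C_0d$, a random distribution $\mathcal D_{n'}$ forces expected risk at least $c_0d\log(n'/d)/n'$ at all integers $t\in[n'/2,n']$.

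Let $n\ge C_0d$ and $n_k=2^{-k}n$, and let $k_*$ be the last index with $n_k\ge C_0d$. For $0\le k\le k_*$, take $\mathcal D=\mathcal D_{n_k}$ with probability $1/(4(k+1)^2)$. We have $\log(n/d)\le(k+1)\log(n_k/d)$ and $2^k/(k+1)^3\ge1/8$. So for $t\in[n_k/2,n_k]$ the expected risk is at least $c_0d\log(n/d)/(32n)$.

With the remaining probability, which exceeds $1/2$, use one nonconstant input in each of the $d$ copies. Give each mass $1/n_{k_*}$ and an independent uniform label, and put the rest of the mass on $\star$. With $t\le n_{k_*}$ examples, each of these inputs is unobserved with probability at least $1/4$. Every learner then has expected risk at least $d/(8n_{k_*})\ge1/(16C_0)$. Since $d\log(n/d)/n\le1$, this covers the remaining values of $t$. ∎

## C Proof of Theorem 5.1

We begin with an instance of the second-moment method for planted sets; see [17].

**Lemma C.1.** *Let $J$ be finite and let $Q$ be a product law on $\mathbb Z^J$. Let $(L,\psi)$ be a random pair with $L\subseteq J$ and $\psi\in\mathbb Z^L$. Let $P$ be the law of a vector that equals $\psi$ on $L$ and is drawn independently from $Q$ elsewhere. Suppose that $|L|\le\sigma$ and that $\Pr(u\in L)\le1/p$ for every $u\in J$. Write $Q_L$ for the marginal of $Q$ on $L$. Then for every $b\geq 1$,*
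$$d_{\rm TV}(P,Q)\le\Pr\big(Q_L(\psi)<1/b\big)+\sqrt{b\sigma/p}.$$

*Proof.* Let $\gamma=\Pr(Q_L(\psi)\ge1/b)$. On this event put $f_{L,\psi}(z)=\mathbf 1[z_L=\psi]/Q_L(\psi)$, and otherwise put $f_{L,\psi}=0$. Let $f=\mathbb Ef_{L,\psi}$. Then $P\ge fQ$ and $\int f\,dQ=\gamma$.

Take an independent copy $(L',\psi')$. If $L\cap L'=\emptyset$, then $f_{L,\psi}$ and $f_{L',\psi'}$ are independent under $Q$. In every case their product has integral at most $b$. Since $\Pr(L\cap L'\ne\emptyset)\le\sigma/p$, we get $\int f^2dQ\le\gamma^2+b\sigma/p$. Therefore
$$d_{\rm TV}(P,Q)\le\int(1-f)_+\,dQ\le1-\gamma+\sqrt{b\sigma/p}.\qquad∎$$

### C.1 The designs

Let $m$ be large, and put
$$\rho=m^4,\qquad \lambda=\log(8m),\qquad \sigma=m^{\rho+2}.$$
Let $p$ be the least prime exceeding $\exp(\sigma^5)$. We work in the block $(m,p)$, where every $(\rho+1)$-tree has at most $\sigma$ vertices. All samples are taken at time $1$, and $o(1)$ refers to $m\to\infty$.

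For $T\in\mathcal F_{\rho+1}$ with center $w$, the design $\theta^+(T)$ has target $w$ and the following intensities:

- $1$ on $\{u\}$ for every vertex $u\ne w$ of $G$, with count denoted by $\xi_u$;
- $m^3$ on $T$, with count denoted by $Y$;
- $\lambda$ on $T_u$ for every $u\in T\setminus\{w\}$, with count denoted by $N_e$, where $e$ joins $u$ to its parent.

The singleton of a leaf is listed twice. Its intensities add, and we regard its count as the sum of two independent counts.

For $A\in\mathcal F_\rho$ with center $v$, the design $\theta^-(A)$ is defined in the same way, with one change. For each child $u$ of $v$, the input $A_u$ is replaced by the half-tree $A\setminus A_u$.

With probability $1/2$, the random design $\theta$ is $\theta^-(A)$ for a uniform $A$. Otherwise it is $\theta^+(T)$ for a uniform $T$.

Fix $A\in\mathcal F_\rho$ with center $v$, and a color $i$. Let $w$ be the child of $v$ of color $i$, and put $x=A\setminus A_w$. If $T^i=A$, then $T$ has center $w$ and $T_v=x$. Thus $x$ has intensity $\lambda$ in both $\theta^-(A)$ and $\theta^+(T)$. Its label is $1$ in the first and $0$ in the second. Define the events
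$$
\begin{aligned}
E^-&=\{\theta=\theta^-(A);\ x\text{ and }\{w\}\text{ are unobserved}\},\\
E^+&=\{\theta=\theta^+(T)\text{ for some }T\text{ with }T^i=A;\ x\text{ and }\{v\}\text{ are unobserved}\}.
\end{aligned}
$$
By Lemma 4.2(c), $T^i$ is uniform on $\mathcal F_\rho$ when $T$ is uniform. Hence
$$\Pr(E^-)=\Pr(E^+)=\frac{e^{-\lambda-1}}{2|\mathcal F_\rho|}. \tag{3}$$
Let $P^\pm$ be the law of $F$ given $E^\pm$.

### C.2 The two laws are close

Every concept from another block errs exactly on the positive examples. Write $F_0$ for this common value of $F$.

We define a reference law $P^0$. Take independent $\xi_u\sim\mathrm{Po}(1)$, $N_e\sim\mathrm{Po}(\lambda)$ and $F_0\sim\mathrm{Po}(m^3)$, except that $\xi_v=\xi_w=N_{vw}=0$. Writing $[v,u]$ for the set of edges on the path from $v$ to $u$, put
$$
F(u)=\begin{cases}\xi_u+\sum_{e\in[v,u]}N_e,&u\in A,\\ \xi_u+F_0,&u\notin A.\end{cases}\tag{4}
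$$

**The law $P^-$.** Under $E^-$, a vertex outside $A$ errs on its own singleton, on $A$, and on the $m$ half-trees of $A$. A vertex inside $A$ errs on a half-tree of $A$ exactly when it lies in the removed branch. So (4) holds with $F_0=Y+Z$, where $Z=\sum_{e\ni v}N_e$.

For $Y\sim\mathrm{Po}(m^3)$,
$$d_{\rm TV}(Y,Y+1)=\tfrac12\,\mathbb E|Y/m^3-1|\le m^{-3/2}.$$
Conditioning on all counts other than $Y$ and using the triangle inequality gives
$$d_{\rm TV}(P^-,P^0)\le m^{-3/2}\,\mathbb EZ\le\lambda/\sqrt m=o(1).\tag{5}$$

**The law $P^+$.** Under $E^+$ we have $F_0=Y$, and
$$
F(u)=\begin{cases}\xi_u+\sum_{e\in[w,u]}N_e,&u\in T,\\ \xi_u+Y,&u\notin T.\end{cases}
$$
Since $N_{vw}=0$, the path sums from $v$ and from $w$ agree. For each $T$ with $T^i=A$, the pair $(F|_A,F_0)$ therefore has the same law as under $P^0$. In particular, given this pair, $T$ is still uniform over its $p^2$ possible values.

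We apply Lemma C.1 conditionally on this pair, to the vector $(F(u)-Y)_{u\in J}$. Here $J$ is the set of vertices outside $A$, and $Q$ is the product of $\mathrm{Po}(1)$ laws. Take
$$L=T\setminus A,\qquad\psi_u=F(u)-Y,\qquad b=\exp(\sigma^4).$$
Lemma 4.2(c) gives $\Pr(u\in L)\le1/p$. If $0\le\psi_u\le\sigma^2$ for all $u\in L$, then
$$Q_L(\psi)\ge\big(e\cdot(\sigma^2)!\big)^{-\sigma}\ge1/b.$$
We show that these two bounds on $\psi$ hold with probability $1-o(1)$ under $E^+$.

For the upper bound, each $\psi_u$ is at most the sum of all the counts $\xi$ and $N$ in $T$. This sum has mean at most $\sigma(1+\lambda)$. By Markov's inequality it exceeds $\sigma^2$ with probability $o(1)$.

For the lower bound, $\Pr(Y>2m^3)=o(1)$ by Chebyshev's inequality. The path from $w$ to any $u\in L$ avoids $v$ and has at least $\rho$ edges. There are at most $m^\rho$ choices for its first $\rho$ edges, and the counts on them are independent $\mathrm{Po}(\lambda)$ variables. Each satisfies
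$$\mathbb E\,\lambda^{-N_e}=e^{1-\lambda}=\frac{e}{8m}.$$
By Markov's inequality and a union bound, the probability that one of these sums of $\rho$ counts is at most $2m^3$ is at most
$$m^\rho\,\lambda^{2m^3}\Big(\frac e{8m}\Big)^{\rho}=\lambda^{2m^3}(e/8)^{m^4}=o(1).$$

Averaging Lemma C.1 over the conditioning now gives
$$d_{\rm TV}(P^+,P^0)\le o(1)+\sqrt{\sigma\exp(\sigma^4)/p}=o(1).\tag{6}$$

### C.3 Conclusion

By (5) and (6), for large $m$ every rule $g$ satisfies
$$P^-\big(g(F)(x)=0\big)+P^+\big(g(F)(x)=1\big)\ge\tfrac12,$$
uniformly over $(A,i)$. Each design arises from exactly $m$ pairs $(A,i)$, and their inputs $x$ are distinct. We may therefore add their contributions to the ambiguity. By (3),
$$a_F(\theta,1)\ge m|\mathcal F_\rho|\cdot\lambda\cdot\frac{e^{-\lambda-1}}{2|\mathcal F_\rho|}\cdot\frac12=\frac{\lambda}{32e}\ge\frac{\log m}{100}.$$

The total intensity is at most $M=N+m^3+\sigma\lambda$, where $N\le8(mp)^{10\rho}$. Bertrand's postulate gives $\log p=O(\sigma^5)$, so $\log\log M=O(m^4\log m)$. Hence $M^2\le\exp(\exp(m^5))$ for large $m$.

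Given $n\ge Cd$ with $C$ large, take
$$m=\big\lfloor(\log\log(n/d))^{1/5}\big\rfloor.$$
Then $dM^2\le n$. Lemma 2.3 gives a random realizable distribution under which every risk-based learner has expected risk at least
$$\frac dn\Big(\frac{\log m}{100}-1\Big)\ge c\,\frac{d\log\log\log(n/d)}n.$$
For each learner, some value of this random distribution satisfies the same bound. ∎
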